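# Global Solver for Robust and Heteroscedastic Variational Bayesian Low-rank Models with a Shared Conjugate Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Global variational Bayesian (VB) solvers are known for principal component analysis (PCA) and low-rank subspace clustering (LRSC) with a single Gaussian noise level. They rely on one singular value decomposition that separates the problem, and this separation is lost when outlier weights or noise covariances are learned. In this paper, we show that a hidden geodesic convexity takes its place. We assume fully observed data, and factor priors that scale with the noise and share one variance over all components. The resulting family contains Student-$t$ robust PCA, robust LRSC with Zellner's prior, factor analysis, and canonical correlation analysis. We prove that every local minimum of the free energy that prunes a component is global. In the full-rank model, every local minimum is global, and a simple iteration reaches accuracy $\varepsilon$ in a number of steps polynomial in the input size and $1/\varepsilon$. We also show that the solution, for a small assumed noise level, identifies the outliers and the clusters of noiseless independent subspaces under general-position and counting conditions. Finally, we prove that the robust problem becomes NP-hard if a prior variance is learned for each component, or if the number of components is restricted.

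## 1 Introduction

The variational Bayesian (VB) approximation replaces posterior inference by the minimization of a non-convex free energy, and few models are known in which the global minimum can be found. One is fully observed matrix factorization, or PCA [2, 3]. Nakajima et al. [1] added low-rank subspace clustering (LRSC). In both cases the solution is diagonal in the singular bases of the observed matrix, so that the problem splits into small pieces.

The robust variant of LRSC performs better in practice [6], and a global treatment of it was left as future work in [1]. The obstacle is that the singular bases move once the samples receive unknown weights. The same obstacle appears in robust PCA [7], factor analysis [8], and canonical correlation analysis (CCA) [9]. To our knowledge, existing VB algorithms for these models are local searches. This includes the mean update algorithm [5], which is global only within each step (see [4] for an account of the known solvers).

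In this paper, we give a global solver for all of these models, under a conjugate prior whose variance is shared by the components. The key fact is one-dimensional. VB shrinks a singular value $\gamma$ to $\widehat\gamma$, and under this prior *the product $\gamma(\gamma-\widehat\gamma)$ is increasing in $\gamma$*. We show that this makes the partially minimized free energy geodesically convex, jointly in the noise precision and the sample weights. We obtain the following results.

- A stationary point that prunes a component, or any stationary point of the full-rank model, is a global minimum or has a direction of negative curvature (Theorem 1).
- The full-rank model is solved by a scaling iteration with a polynomial bound on the number of steps (Theorem 2).
- For noiseless independent subspaces, under general-position and counting conditions, the solution finds the outliers and the clusters once the assumed noise level is small (Theorem 3).
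- With component-wise learned prior variances, or with too few components, the robust problem is NP-hard (Theorem 4). The first case covers the Student-$t$ extension of the empirical VB-LRSC of [1], with its original prior.

Several ingredients come from earlier work. The shrinkage formula is due to [2, 3], and we rederive it because we need all stationary points. Geodesic convexity of spectral functions is a known tool in scatter estimation [10, 11, 12]. Rank deficiency certifies global optimality in factorized convex programs [13, 14], and our convergence proof follows the pattern used for operator scaling [15]. What is new is that the VB free energy has this structure, together with the resulting solver and its limits.

## 2 Background

In this section, we introduce the model family and its VB approximation. We write $\|\cdot\|$, $\|\cdot\|_{\rm Fro}$ and $\|\cdot\|_{\rm tr}$ for the spectral, Frobenius and trace norms.

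### 2.1 Low-rank Models with Unknown Scales

Let $Y=(\boldsymbol y_1,\dots,\boldsymbol y_M)\in\mathbb R^{L\times M}$ be a nonzero observed matrix. For $A\in\mathbb R^{M\times H}$, $B\in\mathbb R^{L\times H}$, and positive definite $\Lambda\in\mathbb R^{L\times L}$ and $U\in\mathbb R^{M\times M}$, consider

$$p(Y|A,B,\Lambda,U)\propto(\det\Lambda)^{M/2}(\det U)^{L/2}\exp\left(-\tfrac12\|\Lambda^{1/2}(Y-BA^\top)U^{1/2}\|_{\rm Fro}^2\right),\tag{1}$$

$$\boldsymbol a_h|U\sim\mathcal N(\boldsymbol 0,c_{a_h}^2U^{-1}),\qquad \boldsymbol b_h|\Lambda\sim\mathcal N(\boldsymbol 0,c_{b_h}^2\Lambda^{-1}),\tag{2}$$

with independent columns. Each of $\Lambda$ and $U$ is either fixed at the identity or *structured*, that is, of the form $\bigoplus_j Z_j\otimes I_{k_j}$ with prescribed block sizes and multiplicities.

Let $\mathcal W_\mu$ be the distribution with density proportional to $\exp(-\frac\mu2(\operatorname{tr}Z-\log\det Z))$ with respect to the congruence-invariant measure on structured positive definite matrices. It is a product of Wishart distributions and has mean $I$. We use the priors $\Lambda\sim\mathcal W_\mu$ and $U\sim\mathcal W_\nu$, with any $\mu,\nu>0$ for which they are proper. Other prior means can be absorbed into $Y$.

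| Model | $\Lambda$ | $U$ |
|---|---|---|
| Student-$t$ robust PCA | scalar or $I$ | diagonal |
| Factor analysis | diagonal | $I$ |
| CCA with any number of views | block diagonal | $I$ |
| Robust factor analysis and CCA | (block) diagonal | diagonal |

We call the prior *shared* if $c_{a_h}$ and $c_{b_h}$ do not depend on $h$. By rescaling $A$ against $B$, we can then set $c_{a_h}^2=c_{b_h}^2=1/\lambda$. The prior is shared everywhere except in Theorem 4(a).

### 2.2 Robust Low-rank Subspace Clustering

LRSC [1, 6] writes $B=DB'$, where the dictionary $D=Y$ is treated as a constant. A diagonal $U=\operatorname{diag}(u_1,\dots,u_M)$ gives its Student-$t$ extension, in which a small $u_m$ marks an outlier.

Suppose that $D$ has rank $L$ and that $\Lambda$ is scalar. Under Zellner's prior [16], the columns of $B'$ have covariance proportional to $(D^\top D)^\dagger$, and the model is exactly (1)–(2). Under the isotropic prior on $B'$ used in [1], the same holds when $YY^\top\propto I$. Indeed, the part of $B'$ in the null space of $D$ does not enter the likelihood, so its optimal posterior is its prior.

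### 2.3 Variational Bayesian Approximation

We minimize the free energy

$$F(r)=\left\langle\log\frac{r(A,B,\Lambda,U)}{p(Y,A,B,\Lambda,U)}\right\rangle_r\qquad\text{over}\quad r=r(A)\,r(B)\,r(\Lambda)\,r(U).$$

Let $F_{\rm MF}(Y)$ be the free energy when $\Lambda$ and $U$ are both fixed at the identity. We put $p=M+\mu$ and $q=L+\nu$. Terms that belong to a fixed scale are omitted throughout.

## 3 Global Variational Bayesian Solver

In this section, we first eliminate all variables except the means of the two scales. We then prove that the remaining problem is geodesically convex, and solve it.

### 3.1 Separation of the Scales

Let $\bar\Lambda=\langle\Lambda\rangle_r$ and $\bar U=\langle U\rangle_r$, and consider the transforms

$$\widetilde Y=\bar\Lambda^{1/2}Y\bar U^{1/2},\quad \widetilde A=\bar U^{1/2}A,\quad\widetilde B=\bar\Lambda^{1/2}B,\quad\widetilde\Lambda=\bar\Lambda^{-1/2}\Lambda\bar\Lambda^{-1/2},\quad\widetilde U=\bar U^{-1/2}U\bar U^{-1/2}.$$

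**Lemma 1** *For any prior variances, and up to a constant independent of them and of $Y$,*

$$2F=2F_{\rm MF}(\widetilde Y)+\Omega(\bar\Lambda,\bar U)+2\,{\rm KL}\big(r(\widetilde\Lambda)\,\|\,\mathcal W_{p+H}\big)+2\,{\rm KL}\big(r(\widetilde U)\,\|\,\mathcal W_{q+H}\big),$$

*where $F_{\rm MF}$ is evaluated at $r(\widetilde A)r(\widetilde B)$, and*

$$\Omega(\Lambda,U)=\mu\operatorname{tr}\Lambda-p\log\det\Lambda+\nu\operatorname{tr}U-q\log\det U.$$

*Proof.* The exponents in (1) and (2) are linear in each of $\Lambda$ and $U$. By independence, we may replace the scales there by their means, which gives the exponents of $F_{\rm MF}(\widetilde Y)$.

The other terms of $-2\langle\log p\rangle_r$ that involve $U$ are $\nu\operatorname{tr}\bar U-(q+H)(\log\det\bar U+\langle\log\det\widetilde U\rangle_r)$. Passing from $A$ to $\widetilde A$ in the entropy adds $H\log\det\bar U$, while the entropy of $U$ with respect to the invariant measure equals that of $\widetilde U$. Since $\langle\widetilde U\rangle_r=I$, the terms in $\widetilde U$ form the stated Kullback–Leibler divergence up to a constant. The same applies to $\Lambda$. $\square$

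Both divergences can be made zero, because $\mathcal W_{p+H}$ and $\mathcal W_{q+H}$ have mean $I$. From now on, $\Lambda$ and $U$ denote the posterior means.

As usual, the optimal $r(\widetilde A)$ and $r(\widetilde B)$ are Gaussian, with means $\widehat A,\widehat B$ and independent rows of covariances $\Sigma_A,\Sigma_B$. We thus regard $F$ as a function of $(\widehat A,\widehat B,\Sigma_A,\Sigma_B,\Lambda,U)$. Every fixed point of the standard VB iteration is a stationary point of this function. With $S_A=\widehat A^\top\widehat A+M\Sigma_A$ and $S_B=\widehat B^\top\widehat B+L\Sigma_B$, we have, up to a constant,

$$2F_{\rm MF}=\|\widetilde Y\|_{\rm Fro}^2-2\operatorname{tr}(\widehat A^\top\widetilde Y^\top\widehat B)+\operatorname{tr}(S_AS_B)+\lambda\operatorname{tr}(S_A+S_B)-M\log\det\Sigma_A-L\log\det\Sigma_B.\tag{3}$$

The first three terms form an expected squared error. The rest of (3) is coercive, and so is $\Omega$. Hence $F_{\rm MF}$ and $F$ attain their minima.

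### 3.2 Stationary Points for Given Scales

Let $T(x)=(x-L)(x-M)/\lambda^2$, and let $t_0$ be the unique solution of $T(x)=x$ above $\max(L,M)$. Define

$$\psi(t)=\min\left\{t,\ \frac{L+M+\sqrt{(M-L)^2+4\lambda^2t}}2\right\},\qquad f(t)=\int_0^t\frac{\psi(s)}s\,ds.\tag{4}$$

Then $\psi(t)=t$ for $t\le t_0$, and $T(\psi(t))=t$ for $t\ge t_0$. The function $\psi$ is increasing. Since $T(x)/x$ increases above $\max(L,M)$, the function $f$ is concave and $C^1$, with $0<f'\le1$.

**Lemma 2** *For every stationary point of (3), there are a singular value decomposition (SVD) $\widetilde Y=\sum_h\gamma_h\boldsymbol w_h\boldsymbol v_h^\top$ and a set $\mathcal I\subseteq\{h:\gamma_h^2>t_0\}$ with $|\mathcal I|\le H$ such that*

$$\widehat B\widehat A^\top=\sum_{h\in\mathcal I}\widehat\gamma_h\boldsymbol w_h\boldsymbol v_h^\top,\qquad\widehat\gamma_h=\gamma_h-\frac{\psi(\gamma_h^2)}{\gamma_h},\tag{5}$$

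$$2F_{\rm MF}=\sum_{h\in\mathcal I}f(\gamma_h^2)+\sum_{h\notin\mathcal I}\gamma_h^2+\text{const}.\tag{6}$$

*The constant depends only on $L,M,H,\lambda$. If $|\mathcal I|<H$ and $\gamma_h^2>t_0$ for some $h\notin\mathcal I$, the Hessian has a negative eigenvalue.*

*Proof.* The stationary condition is

$$\Sigma_A^{-1}=S_B+\lambda I,\quad\Sigma_B^{-1}=S_A+\lambda I,\quad\widetilde Y^\top\widehat B=\widehat A\Sigma_A^{-1},\quad\widetilde Y\widehat A=\widehat B\Sigma_B^{-1}.$$

Computing $\widehat A^\top\widetilde Y^\top\widehat B$ in two ways gives $S_A(S_B+\lambda I)-MI=(S_A+\lambda I)S_B-LI$. Equivalently,

$$\lambda\Sigma_A^{-1}+MI=\lambda\Sigma_B^{-1}+LI.$$

Eq.(3) is invariant under a common rotation of the $H$ components, so we may take this matrix to be $\operatorname{diag}(x_1,\dots,x_H)$, with $x_h>\max(L,M)$. Then $\Sigma_A^{-1}$ and $\Sigma_B^{-1}$ are diagonal, with entries $\alpha_h=(x_h-M)/\lambda$ and $\beta_h=(x_h-L)/\lambda$. It follows that $\widehat A$ and $\widehat B$ have orthogonal columns, and that

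$$\alpha_h\|\widehat{\boldsymbol a}_h\|^2=\beta_h\|\widehat{\boldsymbol b}_h\|^2=T(x_h)-x_h.\tag{7}$$

If $x_h=t_0$, both columns vanish. Otherwise $x_h>t_0$, and the columns are proportional to a pair of singular vectors with $\gamma_h^2=\alpha_h\beta_h=T(x_h)>t_0$. Thus $x_h=\psi(\gamma_h^2)$, and (7) gives (5).

Up to a constant, component $h$ contributes $g(x_h)-T(x_h)$ to (3), where $g(x)=2x+M\log(x-M)+L\log(x-L)$. Since $g'(x)=xT'(x)/T(x)$, a nonzero component contributes $f(\gamma_h^2)-\gamma_h^2$ relative to a vanishing one. This gives (6).

For the last claim, take an omitted singular triple $(\gamma,\boldsymbol w,\boldsymbol v)$ with $\gamma^2>t_0$. Replace a vanishing pair of columns by $s(\sqrt\beta\,\boldsymbol v,\sqrt\alpha\,\boldsymbol w)$, where $\alpha,\beta$ belong to that component and satisfy $\alpha\beta=t_0$. Then (3) changes by $2s^2(t_0-\gamma\sqrt{t_0})+O(s^4)$, whose leading term is negative. $\square$

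Define

$$\Phi(\Lambda,U)=\operatorname{tr}f\big(\Lambda^{1/2}YUY^\top\Lambda^{1/2}\big)+\Omega(\Lambda,U).$$

We apply Lemma 2 to a minimizer of (3) and use $f(t)\le t$. For an explicit constant $C$ independent of $Y$, this yields

$$2F\ge\Phi(\Lambda,U)+C.\tag{8}$$

For given scales, equality is attainable whenever at most $H$ of the $\gamma_h^2$ exceed $t_0$. It is attained by letting $\mathcal I$ contain all of them.

### 3.3 Hidden Convexity

Any two pairs of structured scales are joined by a curve

$$\Lambda_s=\Lambda^{1/2}e^{sZ_1}\Lambda^{1/2},\qquad U_s=U^{1/2}e^{sZ_2}U^{1/2}\qquad(0\le s\le1),\tag{9}$$

with $Z_1$ and $Z_2$ symmetric and structured.

**Lemma 3** *Unless $Z_1$ and $Z_2$ both vanish, $\Phi(\Lambda_s,U_s)$ is strictly convex in $s$.*

*Proof.* The singular values $\gamma_1(s)\ge\gamma_2(s)\ge\cdots$ of $\Lambda_s^{1/2}YU_s^{1/2}$ are those of $N_s=e^{sZ_1/2}\widetilde Ye^{sZ_2/2}$. Put $\ell_h(s)=\log\gamma_h^2(s)$ for $h\le J=\operatorname{rank}Y$. In terms of exterior powers,

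$$\ell_1(s)+\dots+\ell_k(s)=2\log\|{\textstyle\bigwedge^k}N_s\|.$$

The matrix $\bigwedge^kN_s$ is an entire function of $s$. Its norm depends only on $\operatorname{Re}s$, because the imaginary part contributes unitary factors. By Hadamard's three-lines theorem, each partial sum is therefore convex in real $s$.

The derivative of $\ell\mapsto f(e^\ell)$ is $\psi(e^\ell)$, so this function is convex. Fix $s_0$ and put $\psi_h=\psi(\gamma_h^2(s_0))$. Then

$$\sum_{h\le J}f(\gamma_h^2(s))\ge\sum_{h\le J}f(\gamma_h^2(s_0))+\sum_{h\le J}\psi_h\big(\ell_h(s)-\ell_h(s_0)\big),$$

with equality at $s_0$. Since $\psi_1\ge\dots\ge\psi_J\ge0$, the right side is a constant plus a nonnegative combination of the partial sums. The left side is thus a supremum of convex functions.

In $\Omega$, the log-determinants are affine in $s$. Moreover, $\frac{d^2}{ds^2}\operatorname{tr}\Lambda_s=\operatorname{tr}(\Lambda Z_1e^{sZ_1}Z_1)>0$ for $Z_1\ne0$, and likewise for $U_s$. $\square$

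**Theorem 1** *Consider the model (1)–(2) with a shared prior.*

*(a) $\Phi$ has exactly one stationary point $(\Lambda_*,U_*)$, which is its minimizer. Let $\Lambda_*^{1/2}YU_*^{1/2}=\sum_h\gamma_h\boldsymbol w_h\boldsymbol v_h^\top$ and $\widehat H=\#\{h:\gamma_h^2>t_0\}$. For every $H\ge\widehat H$, all global minimizers of $F$ have the scales $(\Lambda_*,U_*)$, and*

$$\langle BA^\top\rangle_r=\Lambda_*^{-1/2}\Big(\sum_{h\le\widehat H}\widehat\gamma_h\boldsymbol w_h\boldsymbol v_h^\top\Big)U_*^{-1/2}.$$

*(b) Consider a stationary point of $F$, and suppose that $\operatorname{rank}(\widehat B\widehat A^\top)<H$ or $H\ge\min(L,M)$. Then it is a global minimum, or its Hessian has a negative eigenvalue. In particular, every such local minimum is global.*

*Proof.* (a) $\Phi$ is $C^1$ and coercive, so Lemma 3 gives the first claim. For $H\ge\widehat H$, equality in (8) is attainable at $(\Lambda_*,U_*)$. The rest follows from (5) and (6), since $f(t)<t$ for $t>t_0$.

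(b) Suppose that the Hessian is positive semidefinite. If $\mathcal I$ omitted an index with $\gamma_h^2>t_0$, either hypothesis would give $|\mathcal I|<H$, contradicting Lemma 2. Hence (8) holds with equality, and the point minimizes the differentiable function $2F-\Phi$. The gradient of $\Phi$ therefore vanishes together with that of $F$. By (a), the scales are $(\Lambda_*,U_*)$, and (8) shows that the point is a global minimum. $\square$

### 3.4 Scaling Algorithm

Let $\Pi$ be the orthogonal projection onto the structured matrices of the relevant size. It keeps the diagonal blocks and averages the repeated ones. It preserves the semidefinite order and commutes with multiplication by structured matrices.

---

**Algorithm 1** Global VB solver for $H\ge\min(L,M)$.

1. Initialize the unknown scales at $\Lambda=(p/\mu)I$ and $U=(q/\nu)I$.
2. Compute the SVD $\widetilde Y=\Lambda^{1/2}YU^{1/2}=\sum_h\gamma_h\boldsymbol w_h\boldsymbol v_h^\top$, and set
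$$G_1=\tfrac1p\Big(\mu\Lambda+\Pi\sum_h\psi(\gamma_h^2)\boldsymbol w_h\boldsymbol w_h^\top\Big),\qquad G_2=\tfrac1q\Big(\nu U+\Pi\sum_h\psi(\gamma_h^2)\boldsymbol v_h\boldsymbol v_h^\top\Big).$$
3. Apply whichever of $\Lambda\leftarrow\Lambda^{1/2}G_1^{-1}\Lambda^{1/2}$ and $U\leftarrow U^{1/2}G_2^{-1}U^{1/2}$ gives the lower $\Phi$. Repeat from Step 2.
4. Output the scales and the Gaussian factors of Lemma 2, with $\mathcal I=\{h:\gamma_h^2>t_0\}$.

---

Let $\widetilde Y_0$ be the initial $\widetilde Y$, and put $\rho=\log(1+\|\widetilde Y_0\|^2)$ and $P=pL+qM$. Note that $\rho$ is only logarithmic in the magnitude of the data.

**Theorem 2** *Assume a shared prior, $H\ge\min(L,M)$, and $0<\varepsilon\le P$. After $\lceil8(\rho+1)^2P/\varepsilon\rceil$ iterations, the output of Algorithm 1 has free energy within $\varepsilon$ of the global minimum. Moreover, the gap converges to zero linearly.*

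*Proof.* We first bound the iterates. The updated $\Lambda$ has inverse

$$\tfrac1p\Big(\mu I+\Pi\big[YU^{1/2}f'(\widetilde Y^\top\widetilde Y)U^{1/2}Y^\top\big]\Big),$$

and similarly for $U$. Since $0<f'\le1$, all iterates satisfy

$$e^{-\rho}I\preceq(\mu/p)\Lambda\preceq I,\qquad e^{-\rho}I\preceq(\nu/q)U\preceq I.\tag{10}$$

The derivative of $\Phi$ along (9) at $s=0$ is $p\operatorname{tr}((G_1-I)Z_1)+q\operatorname{tr}((G_2-I)Z_2)$. The minimizer is therefore a fixed point of both updates, and satisfies (10) too.

Let $\Delta=\Phi-\min\Phi$ at the current iterate. By (10), the curve to the minimizer has $\|Z_1\|,\|Z_2\|\le\rho$. Lemma 3 gives the computable bound

$$\Delta\le\rho\big(p\|G_1-I\|_{\rm tr}+q\|G_2-I\|_{\rm tr}\big).\tag{11}$$

Next we bound the progress. Since $f$ is concave, so is $Z\mapsto\operatorname{tr}f(\widetilde Y^\top Z\widetilde Y)$. Hence, for structured $Z\succ0$,

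$$\Phi(\Lambda^{1/2}Z\Lambda^{1/2},U)-\Phi(\Lambda,U)\le p\big(\operatorname{tr}(G_1(Z-I))-\log\det Z\big).$$

The choice $Z=G_1^{-1}$ gains at least $p\sum_i(g_i-1-\log g_i)$, where $g_i$ are the eigenvalues of $G_1$. The update of $U$ is analogous.

We have $g-1-\log g\ge\omega(|g-1|)$, where $\omega(x)=x-\log(1+x)$ is convex, increasing, and at least $x^2/(2+2x)$ for $x\ge0$. The better update gains at least the average of the two gains. Jensen's inequality and (11) show that the next gap $\Delta'$ satisfies

$$\Delta-\Delta'\ge\frac P2\,\omega\Big(\frac\Delta{\rho P}\Big)\ge\frac{\Delta^2}{4\rho(\rho P+\Delta)}.\tag{12}$$

Consequently, the convex function $\rho P/\Delta-\log\Delta$ of the gap grows by at least $1/(4\rho)$ per iteration. The initial point minimizes $\Omega$, so the initial gap is at most $\|\widetilde Y_0\|_{\rm Fro}^2\le Pe^\rho$. If $\Delta>\varepsilon$ after $n$ iterations, then

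$$n\le4\rho\big(\rho P/\varepsilon+\rho+\log(P/\varepsilon)\big)<8(\rho+1)^2P/\varepsilon.$$

Finally, along the curve between the iterate and the minimizer, the second derivative of $\Omega$ is at least $e^{-2\rho}(\|Z_1\|_{\rm Fro}^2+\|Z_2\|_{\rm Fro}^2)$. Hence $\|Z_1\|,\|Z_2\|\le e^\rho\sqrt{2\Delta}$. Using this bound in place of $\rho$ in (11) and (12) gives $\Delta-\Delta'\ge c\Delta$, with $c>0$ depending on the instance. $\square$

The shared hyperparameter can also be learned over any interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. For fixed $r$, the dependence of $2F$ on $\lambda$ has the form $a\lambda-H(L+M)\log\lambda$. Moving $\log\lambda$ by $|x|\le1$ from an interior joint optimum therefore costs at most $H(L+M)x^2$. It suffices to run Algorithm 1 on a grid in $\log\lambda$ that contains the endpoints and has spacing $\min\{1,\sqrt{\varepsilon/(H(L+M))}\}$.

## 4 Subspace Clustering with Outliers

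In this section and the next, $\Lambda=I$ and $U$ is diagonal. Under Zellner's prior, all dictionaries of rank $L$ give the same VB problem. Taking the weighted data $\widetilde Y$ as the dictionary gives the coefficient matrix

$$\widehat X=\widetilde Y^\dagger\widehat B\widehat A^\top=\sum_{h\le\widehat H}(\widehat\gamma_h/\gamma_h)\boldsymbol v_h\boldsymbol v_h^\top,$$

whose entrywise absolute value is the affinity matrix.

We apply the model to $Y/\sigma$ with $\lambda=\sigma\lambda_0$ and $0<\sigma\le1$. This corresponds to noise level $\sigma$ and a prior that is fixed in the units of $Y$. For $\mathcal A\subseteq\{1,\dots,M\}$, let $Y_{\mathcal A}$ consist of the columns indexed by $\mathcal A$, and put

$$Q(\mathcal A)=\bar M\operatorname{rank}Y_{\mathcal A}-q|\mathcal A|,\qquad\bar M=\max(L,M).$$

**Lemma 4** *Let $u_m=(q/\nu)e^{-x_m}$ with $x_m\in[0,\rho]$, and let $\mathcal A_s=\{m:x_m\le s\}$. Then*

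$$\Phi=qM\rho+\int_0^\rho Q(\mathcal A_s)\,ds+O(1),$$

*uniformly in $\sigma$ and $x$. If $Y$ has entries in $\{0,\pm1\}$ and $\nu,\lambda_0$ are fixed, the error is bounded by a polynomial in $\bar M$.*

*Proof.* We have $\bar M<t_0\le L+M+\lambda^2$, and $\bar M\le\psi(t)\le\bar M+\lambda\sqrt t$ for $t\ge t_0$. Also $\lambda\gamma_1\le\lambda_0\|Y\|\sqrt{q/\nu}$. Hence $f(\gamma_h^2)=\bar M\log(1+\gamma_h^2)+O(1)$.

Expand $\det(I+\widetilde Y^\top\widetilde Y)$ into principal minors, and use $\rho=\log\sigma^{-2}+O(1)$. Up to $O(1)$, its logarithm is the maximum of $\sum_{m\in\mathcal A}(\rho-x_m)$ over linearly independent sets of columns. By the greedy algorithm for matroids, this maximum is $\int_0^\rho\operatorname{rank}Y_{\mathcal A_s}ds$. Finally, $\Omega=q\int_0^\rho(M-|\mathcal A_s|)ds+O(1)$.

For entries in $\{0,\pm1\}$, we have $1\le\|Y\|\le\bar M$, and the nonzero principal minors of $Y^\top Y$ lie in $[1,L^M]$. Every error above is then polynomial in $\bar M$. $\square$

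**Theorem 3** *Let $\mathcal S_1,\dots,\mathcal S_K$ be independent subspaces with dimensions $d_k\ge1$ and $d=\sum_kd_k<L$. Let $Y$ consist of $M_k$ samples in each $\mathcal S_k$, any $d_k$ of which are linearly independent, and of $M_0$ outliers, any $L-d$ or fewer of which are linearly independent modulo $\sum_k\mathcal S_k$. Suppose that*

$$\max\Big\{1,\frac{M_0}{L-d}\Big\}<\frac M{L+\nu}<\min_k\frac{M_k}{d_k}.\tag{13}$$

*Let $H\ge L$. For all sufficiently small $\sigma$, the global VB solution has $u_m<\sigma$ exactly at the outliers. On the other samples, the connected components of the graph $\{|\widehat X_{mm'}|>\sqrt\sigma\}$ are exactly the $K$ clusters.*

*Proof.* Put $\kappa=M/q$, and note that $\bar M=M$. If $\mathcal A$ contains $n_k$ samples of cluster $k$ and $n_0$ outliers, then

$$Q(\mathcal A)/q\ge\sum_{k\ge1}\big(\kappa\min(n_k,d_k)-n_k\big)+\kappa\min(n_0,L-d)-n_0,$$

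with equality when $n_0=0$. By (13), the set of all inliers is the unique minimizer of $Q$.

The solution satisfies (10). We compare it, through Lemma 4, with the choice $x_m=0$ for inliers and $x_m=\rho$ for outliers. This shows that $\mathcal A_s$ is the set of inliers for all $s$ outside a set of measure $O(1)$. Thus the inlier weights stay in a compact subset of $(0,\infty)$, and the outlier weights are $O(\sigma^2)$. The first claim follows.

Let $Y'$ be $YU^{1/2}$ with its outlier columns set to zero, and let $X'$ be the projection onto its row space. The $d$ nonzero singular values of $Y'$ are bounded away from zero, and $YU^{1/2}=Y'+O(\sigma)$. The first $d$ terms of $\widehat X$ have $\widehat\gamma_h/\gamma_h=1-O(\sigma^2)$, and so they sum to $X'+O(\sigma)$.

Any further term has $\sqrt M\le\gamma_h=O(1)$. From $YUY^\top\boldsymbol w_h=\sigma^2\gamma_h^2\boldsymbol w_h$ we get $Y'Y'^\top\boldsymbol w_h=O(\sigma^2)$, and hence $Y'^\top\boldsymbol w_h=O(\sigma^2)$. The inlier entries of $\boldsymbol v_h$ are therefore $O(\sigma)$, and $\widehat X=X'+O(\sigma)$ on the inliers.

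By independence of the subspaces, $X'$ is block diagonal over the clusters [17]. A block cannot decompose further: the ranks of its two parts would sum to $d_k$, which contradicts general position and $M_k>d_k$. By compactness of the weights, each block is connected through entries bounded away from zero. $\square$

Condition (13) allows outlier fractions approaching $(L-d)/(L+\nu)$. This is the known degeneracy threshold of the Student-$t$ scatter estimator [18]. As $\nu\to0$, it becomes the threshold of robust subspace recovery in [19, 20, 21].

## 5 Limits of Global Solvability

In this section, we show that the two assumptions of Theorem 2 cannot be dropped unless P = NP.

**Theorem 4** *Fix a rational $\nu>0$, let $\Lambda=I$, and let $U$ be diagonal.*

*(a) Suppose that $F$ is also minimized over all $c_{a_h}$ and $c_{b_h}$. For some $c>0$, approximating $\inf F$ within $cLM$ is NP-hard, even when $H=L$, $M=2L$ and $YY^\top\propto I$.*

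*(b) Suppose that the prior is shared, and that $Y$, $\lambda$ and $H$ are given in binary. Approximating $\min F$ within $1$ is NP-hard.*

By Section 2.2, part (a) holds for robust LRSC with the prior of [1]. On the same inputs, Algorithm 1 solves the model with a shared prior. Transposing $Y$ gives the corresponding hardness results for factor analysis.

### 5.1 Component-wise Priors

We use two published results. First, for some $\delta>0$, it is NP-hard to approximate the maximum cut of a 3-regular graph on $n$ vertices within $\delta n$ [22].

Second, the empirical VB solution of matrix factorization is known [2, 3]. For $H=L\le M$ and $\alpha=L/M$, the infimum of $2F_{\rm MF}$ over the posterior and the prior variances is $LM\log2\pi+M\sum_h\varphi(\gamma_h^2/M)$, where

$$\varphi(x)=\begin{cases}x&(x\le x_*),\\ x+\log(1+\tau)+\alpha\log(1+\tau/\alpha)-\tau&(x>x_*).\end{cases}$$

Here $\tau>\sqrt\alpha$ solves $x=(1+\tau)(1+\alpha/\tau)$, and $x_*$ is the point where the two expressions agree.

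For $x>x_*$, differentiation gives $\varphi'(x)=1-\tau^2/((1+\tau)(\alpha+\tau))$. Thus $\varphi$ is concave and increasing, and at $x_*$ its slope drops from $1$ to some $\zeta\in(0,1)$. This drop breaks the monotonicity used in Lemma 3. We fix $\alpha=1/2$, so that $x_*$ and $\zeta$ are absolute constants.

**Lemma 5** *Let $W$ be the adjacency matrix of a 3-regular graph with $n$ vertices and maximum cut ${\rm MC}$. Put $\boldsymbol z_i=(I+\epsilon W)\boldsymbol e_i$, $\theta=(1+\zeta)(1+6\epsilon^2)$, and*

$$\Psi(R)=\sum_i(\boldsymbol z_i^\top R\boldsymbol z_i)^2-\theta\operatorname{tr}R.$$

*For small $\epsilon>0$, uniformly in the graph,*

$$\max_{\zeta I\preceq R\preceq I}\Psi(R)=-\zeta n+\zeta\epsilon^2(8\,{\rm MC}-6n)+O(\epsilon^3n).$$

*Proof.* Since $\Psi$ is convex, it suffices to consider extreme points, which satisfy $(R-\zeta I)(R-I)=0$. Let $r_i=R_{ii}$, and let $N$ be the off-diagonal part of $R$. The equation reads

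$$(r_i-\zeta)(1-r_i)=(N^2)_{ii},\qquad(1+\zeta-r_i-r_j)N_{ij}=(N^2)_{ij}\quad(i\ne j).\tag{14}$$

Let $\mathcal E$ denote any term of order $\epsilon\|N\|_{\rm Fro}^2+\epsilon^3n$. We have

$$\boldsymbol z_i^\top R\boldsymbol z_i=r_i+2\epsilon(WN)_{ii}+\epsilon^2\sum_jW_{ij}r_j+\epsilon^2(WNW)_{ii}.$$

Squaring, summing, and using the first equation in (14), we get

$$\Psi=-\zeta n-\|N\|_{\rm Fro}^2+\sum_{\text{edges }ij}\Big(4\epsilon(r_i+r_j)N_{ij}+\epsilon^2\big(4r_ir_j-2(1+\zeta)(r_i+r_j)\big)\Big)+\mathcal E.$$

Round each $r_i$ to the nearer value $\bar r_i\in\{\zeta,1\}$. This defines a cut, with $k$ edges and adjacency matrix $W_{\rm cut}$.

By (14), $\sum_i|r_i-\bar r_i|=O(\|N\|_{\rm Fro}^2)$. On an uncut edge, (14) also gives

$$(1-\zeta)|N_{ij}|\le|(N^2)_{ij}|+|r_i-\bar r_i|+|r_j-\bar r_j|.$$

Since $2|(N^2)_{ij}|\le(N^2)_{ii}+(N^2)_{jj}$ and the degree is bounded, the sum of $|N_{ij}|$ over uncut edges is $O(\|N\|_{\rm Fro}^2)$. We may therefore replace $r$ by $\bar r$ and drop the terms linear in $N$ on uncut edges.

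The coefficient of $\epsilon^2$ is then $-4\zeta$ on an uncut edge and $4\zeta-2(1+\zeta)^2$ on a cut edge. Completing the square,

$$\Psi=-\zeta n+\zeta\epsilon^2(8k-6n)-\|N-\epsilon(1+\zeta)W_{\rm cut}\|_{\rm Fro}^2+\mathcal E.\tag{15}$$

For small $\epsilon$, the negative square absorbs $\mathcal E$ up to $O(\epsilon^3n)$. This proves the upper bound.

Conversely, encode a maximum cut by a diagonal $\bar R$ with entries in $\{\zeta,1\}$. Let $V$ be the antisymmetric matrix supported on the cut edges with $V\bar R-\bar RV=(1+\zeta)W_{\rm cut}$. Then $R=e^{\epsilon V}\bar Re^{-\epsilon V}$ is an extreme point, and equals $\bar R+\epsilon(1+\zeta)W_{\rm cut}+O(\epsilon^2)$ in spectral norm. Eq.(15) gives the lower bound. $\square$

*Proof of Theorem 4(a).* For $0<r\le1$, put $\chi(r)=\sup_{x\ge0}(\varphi(x)-rx)$. By concavity, for $Z\succeq0$,

$$\operatorname{tr}\varphi(Z)=\min_{0\prec R\preceq I}\big(\operatorname{tr}(RZ)+\operatorname{tr}\chi(R)\big).$$

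We insert $Z=YUY^\top/M$ in Lemma 1 and minimize over each $u_m$. With an explicit constant $C'$,

$$\frac{2\inf F-C'}M=\min_{0\prec R\preceq I}\Big\{\operatorname{tr}\chi(R)+\frac qM\sum_m\log\Big(1+\frac{\boldsymbol y_m^\top R\boldsymbol y_m}\nu\Big)\Big\}.\tag{16}$$

*The instance.* Choose small rationals $\epsilon$ and $\eta$, independent of the graph, and put $\xi=\eta^4/(4\nu^2)$. Choose a rational $\gamma$ with $\gamma^2/(2\nu)=x_*+\xi\theta+O(\eta^6)$.

In $\mathbb R^n$, take the columns $\eta\boldsymbol z_i$. Add filler columns of squared norm at most $\eta^6$ whose outer products sum to $\gamma^2I-\eta^2(I+\epsilon W)^2$. A number of rational fillers linear in $n$ suffices. Indeed, this matrix is diagonally dominant with nonpositive off-diagonal entries. It is thus a nonnegative combination of $O(n)$ outer products of vectors $\boldsymbol e_i$ and $\boldsymbol e_i-\boldsymbol e_j$, with coefficients in a fixed finite set of rationals. Each coefficient is a sum of four rational squares, and a column $\boldsymbol y$ can be replaced by $k^2$ copies of $\boldsymbol y/k$.

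Let $n'\ge2n$ be the number of columns so far, and set $L=n'-n$. Add $L-n$ new coordinates, each with a single column $\gamma\boldsymbol e_l$. Then $M=2L$ and $YY^\top=\gamma^2I$.

*Its value.* Replacing $q/M$ by $1/2$ changes (16) by at most $\gamma^2/2$. Since $\chi$ is convex, we may take $R$ block diagonal, with one $n\times n$ block and scalar blocks for the new coordinates. Each new coordinate contributes a constant $c_*$ independent of the graph.

Put $\chi_0(r)=\chi(r)+x_*r-x_*$. This function is convex and nonnegative, and vanishes exactly on $[\zeta,1]$. Expanding the logarithm to second order, the $n\times n$ block contributes

$$nx_*+\operatorname{tr}\chi_0(R)-\xi\Psi(R)+O(\eta^6n).$$

The gradient of $\Psi$ has bounded spectral norm on $0\preceq R\preceq I$. Raising the eigenvalues $r_j<\zeta$ of $R$ to $\zeta$ therefore changes $\Psi$ by at most $c_1\sum_j(\zeta-r_j)_+$, for a constant $c_1$. Since $\chi_0$ is positive and decreasing below $\zeta$, we have $\chi_0(r)-c_1\xi(\zeta-r)_+\ge-o(\xi)$ uniformly in $r$ as $\eta\to0$. Hence (16) equals

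$$nx_*+(L-n)c_*-\xi\max_{\zeta I\preceq R\preceq I}\Psi(R)+o(\xi)\,n+O(1).$$

We now choose $\epsilon$, then $\eta$, and then $c$ sufficiently small. The ratio $L/n$ is bounded once $\eta$ is fixed, so the real constants above are needed only to a fixed precision. By Lemma 5, an approximation of $\inf F$ within $cLM$ determines ${\rm MC}$ within $\delta n$ for all large $n$. $\square$

### 5.2 Restricted Number of Components

*Proof of Theorem 4(b).* We reduce from the problem of deciding whether a graph has a clique on $H+1$ vertices. Let $Y$ have one column $\boldsymbol e_i-\boldsymbol e_j$ for each edge, padded with zero rows so that $L\ge M$. Then

$$Q(\mathcal A)=-L(|\mathcal A|-\operatorname{rank}Y_{\mathcal A})-\nu|\mathcal A|.$$

An edge set of rank $j$ has at most $j(j+1)/2$ edges, with equality only for a clique. Let $Q_*$ be the minimum of $Q$ over sets of rank at most $H$. It equals $-LH(H-1)/2-\nu H(H+1)/2$ if the clique exists, and is larger by at least $\nu$ otherwise.

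Use the data $Y/\sigma$ and $\lambda=\sigma$. Below, "poly" denotes a polynomial in $L$ that is independent of $\sigma$.

Set $x_m=0$ on a set attaining $Q_*$, and $x_m=\rho$ elsewhere. Then $\gamma_{H+1}^2<1<t_0$, so equality is attainable in (8). Lemma 4 gives

$$2\min F-C\le\rho(qM+Q_*)+{\rm poly}.$$

Conversely, consider a global minimizer. Stationarity in $u_m$ reads $q-\nu u_m=(\widetilde Y^\top(\widetilde Y-\widehat B\widehat A^\top))_{mm}$. By (5), this lies between $0$ and $u_m\|\boldsymbol y_m\|^2/\sigma^2$, so $x_m\in[0,\rho]$. Since $|\mathcal I|\le H$ and $t-f(t)$ is nondecreasing, (6) gives

$$2\min F-C\ge\Phi+\gamma_{H+1}^2-f(\gamma_{H+1}^2).$$

We have $\Phi\ge-{\rm poly}$ and $t-f(t)\ge t/2-{\rm poly}$. The upper bound thus forces $\gamma_{H+1}^2\le{\rm poly}\cdot\rho$.

On the other hand, $\operatorname{rank}Y_{\mathcal A_s}>H$ implies $\gamma_{H+1}^2\ge e^{\rho-s-{\rm poly}}$, because nonzero Gram determinants of columns of $Y$ are at least one. Hence $\mathcal A_s$ has rank at most $H$ for $s\le\rho-\log\rho-{\rm poly}$. Lemma 4 gives

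$$2\min F-C\ge\rho(qM+Q_*)-{\rm poly}\cdot(1+\log\rho).$$

For $\sigma=2^{-{\rm poly}}$ with a large enough polynomial, an approximation of $\min F$ within $1$ determines $Q_*$ within $\nu/3$. $\square$

## 6 Conclusion

In this paper, we showed that global VB learning does not require a fixed basis that diagonalizes the problem. Under a shared conjugate prior, the reduced free energy of a fully observed low-rank model is geodesically convex in the noise precision and the sample weights. This gives one global solver for the full-rank versions of robust PCA, robust LRSC with Zellner's prior, factor analysis and CCA. With fewer components, a pruned component certifies that a local minimum is global. Learning one prior variance per component, which is tractable in Gaussian PCA, makes the robust problem NP-hard.

Our solver does not cover entrywise outliers, missing entries, an unknown mean, or the isotropic LRSC prior of [1] on data that are not whitened. We have not proved that the learned rank is consistent under noise, and we have not evaluated the algorithm experimentally. The hard instances of Theorem 4(a) place many singular values at the pruning threshold, and it remains open whether component-wise priors become tractable under a spectral gap.
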